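# A short proof of optimal rates for distributed multi-penalty regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Guo, Lin and Shi that distributed multi-penalty regularization attains the optimal learning rate in expectation. The second penalty is handled by positivity. The sampling error is handled by a variance computation on four disjoint parts of each local sample. No concentration inequality, expansion of operator inverses or Cordes inequality is needed. The same proof covers noise of bounded conditional variance and penalties that depend on the outputs.

*Keywords:* Learning theory; Distributed learning; Multi-penalty regularization; Integral operator

## 1. Introduction

A second penalty allows a kernel method to use prior information that the kernel norm does not express. Manifold regularization [2] is the standard example. On large data sets, such methods can be made cheaper by solving the problem on several subsets and averaging the solutions [16].

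Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$. A sample $D=\{(x_i,y_i)\}_{i=1}^{|D|}\subset\mathcal X\times\mathbb R$ is divided into parts $D_1,\dots,D_m$ by a fixed partition of the indices. Machine $j$ has a bounded operator $J_j$ on $\mathcal H_K$, possibly data-dependent. It computes the multi-penalty regularized least squares (MP-RLS) estimator

$$
f_{D_j,\lambda_1,\lambda_2}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1{|D_j|}\sum_{(x,y)\in D_j}(f(x)-y)^2+\lambda_1\|f\|_K^2+\lambda_2\|J_jf\|_K^2\Big\}.\tag{1.1}
$$

The distributed estimator is

$$
\overline f_{D,\lambda_1,\lambda_2}=\sum_{j=1}^m\frac{|D_j|}{|D|}f_{D_j,\lambda_1,\lambda_2}.\tag{1.2}
$$

The main theorem of Guo, Lin and Shi [5, Theorem 2.1] states that (1.2) attains the optimal rate when $m$ is not too large. We prove this theorem by studying one random number $Q$: the factor by which the regularized empirical operator must be multiplied to dominate its population counterpart.

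The proof uses twice the fact that adding a positive operator preserves such a domination. Adding the second penalty preserves it, so no perturbation series is needed. Adding sample points preserves it up to normalization, so $Q^4$ is bounded by a product of four independent variables. A bound on the mean of each factor then replaces all tail estimates.

## 2. Optimal learning rates

The sample is drawn independently from a Borel probability measure $\rho$ on $\mathcal X\times\mathbb R$. We write $\rho_X$ for its marginal on $\mathcal X$, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=E[y\mid x]$ for the regression function. Put $K_x=K(x,\cdot)$ and $\kappa=\sup_x\sqrt{K(x,x)}$.

### 2.1. Assumptions and main results

The integral operator $L_Kf=\int_{\mathcal X}f(x)K_x\,d\rho_X$ is positive and of trace class on both $\mathcal H_K$ and $L^2_{\rho_X}$. Its norm is at most $\kappa^2$.

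**Assumption 1.** $f_\rho=L_K^rh_\rho$ for some $\frac12\le r\le1$ and $h_\rho\in L^2_{\rho_X}$.

Under this assumption $f_\rho$ agrees almost everywhere with the element (4.5) of $\mathcal H_K$, and we identify the two.

**Assumption 2.** $E[(y-f_\rho(x))^2\mid x]\le\gamma^2$ almost surely, for a constant $\gamma>0$.

The noise condition in [5] is

$$
E\Big[e^{|y-f_\rho(x)|/M}-\frac{|y-f_\rho(x)|}{M}-1\ \Big|\ x\Big]\le\frac{\gamma^2}{2M^2}.
$$

It implies Assumption 2, because $e^t-t-1\ge t^2/2$ for $t\ge0$.

**Assumption 3.** For some $C_0>0$ and $0<\beta\le1$, the effective dimension satisfies

$$
\mathcal N(\lambda):=\operatorname{Tr}\big((L_K+\lambda I)^{-1}L_K\big)\le C_0\lambda^{-\beta},\qquad\lambda>0.
$$

**Assumption 4.** For a constant $c_J>0$ and every $j$, $\|J_j^TJ_j\|\le c_J$ almost surely. Here $J_j^T$ is the adjoint of $J_j$.

The operator $J_j$ may depend in any measurable way on the whole sample, including its outputs, and on auxiliary data.

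**Theorem 2.1** (Guo, Lin and Shi [5]). *Let Assumptions 1–4 hold, and let $|D_1|=\dots=|D_m|$. If*

$$
\lambda_1=|D|^{-\frac1{2r+\beta}},\qquad\lambda_2=\frac1{2c_J}|D|^{-\frac{2r}{2r+\beta}},\qquad m\le|D|^{\frac{2r-1}{2r+\beta}},
$$

*then*

$$
E\big[\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2\big]\le\hat C|D|^{-\frac{2r}{2r+\beta}}.
$$

*The constant $\hat C$, given in (5.4), depends on neither $m$ nor $|D|$.*

The proof gives the following more general statement with no additional work.

**Theorem 2.2.** *Let Assumptions 1–4 hold. If*

$$
\lambda_1=|D|^{-\frac1{2r+\beta}},\qquad0\le c_J\lambda_2\le\lambda_1^{r+\frac12},\qquad\min_j|D_j|\ge\lambda_1^{-1-\beta},\tag{2.1}
$$

*then, with the same constant,*

$$
E\big[\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_\rho^2+\lambda_1\|\overline f_{D,\lambda_1,\lambda_2}-f_\rho\|_K^2\big]\le\hat C|D|^{-\frac{2r}{2r+\beta}}.\tag{2.2}
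$$

The exponent matches the minimax lower rate of [3].

### 2.2. Related work and discussions

The integral operator approach was developed for a single penalty in [3,13] and applied to distributed learning in [8]. Capacity-independent rates for MP-RLS were obtained in [1].

The proof of Theorem 2.1 in [5] combines a Neumann series, the second order decomposition of [8], the Cordes inequality and three Bernstein-type bounds. It also estimates a data-free regularized function in three norms and integrates tail probabilities. The analysis was carried over to distribution regression in [15], and Nyström subsampling for MP-RLS is studied in [12]. Our proof needs none of the steps just listed. Also, the proof of [5, Theorem 5.7] holds $J_j$ fixed when it averages over the outputs. We center only a term that does not contain $J_j$, which is why output-dependent penalties are covered.

Elementary proofs are known for a single penalty. Mourtada and Rosasco [9] treat one machine by exchangeability, the Sherman–Morrison identity and operator convexity. As they point out, their bias bound does not reach the correct order for $r>\frac12$ in our notation. Sun and Wu [14] treat the distributed estimator by a leave-one-out analysis and obtain capacity-independent rates. Both arguments rely on stability under the removal of a sample point, which Assumption 4 does not require of $J_j$.

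Several of our ingredients are known. The variance estimate (4.4) appears in [8], following [3], and we include its proof. Separating the centered noise term is standard [6,9], as is the use of one-sided bounds on empirical covariances [11]. Strengthening a weak estimate by independent blocks is the idea behind the median-of-means method [10], and blocking has been used to bound moments of inverse sample matrices [4]. The contribution here is to combine this device with positivity, so that Theorem 2.1 follows from variance computations alone.

Our subject is the main theorem of [5]. We do not reprove its companion results on confidence bounds, on $r<\frac12$, or on placing unlabeled points in the least squares term. Nor do we seek the larger range of $m$ known for a single penalty [7].

## 3. Application to distributed manifold regularization

Suppose machine $j$ builds a graph with nodes $u_1,\dots,u_q\in\mathcal X$ and weights $0\le a_{ik}\le\omega$, where $\omega>0$ is fixed. The graph penalty of [2] satisfies

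$$
\frac1{q^2}\sum_{i,k=1}^qa_{ik}\big(f(u_i)-f(u_k)\big)^2\le\frac{2\omega}q\sum_{i=1}^qf(u_i)^2\le2\omega\kappa^2\|f\|_K^2.
$$

This nonnegative quadratic form therefore equals $\|J_jf\|_K^2$ for an operator satisfying Assumption 4 with $c_J=2\omega\kappa^2$, as observed in [5]. Theorem 2.2 gives the following.

**Corollary 3.1.** *Let Assumptions 1–3 hold, and let (2.1) hold with $c_J=2\omega\kappa^2$. Then distributed manifold regularization satisfies (2.2). The nodes and weights may be chosen using unlabeled data and the inputs and outputs of all machines.*

## 4. Operator comparison and error decomposition

From now on write $\lambda=\lambda_1$. For self-adjoint operators on $\mathcal H_K$, $U\preceq V$ means that $V-U$ is positive. Let $u\otimes v$ denote the operator $f\mapsto\langle f,v\rangle_Ku$, whose Hilbert–Schmidt norm is $\|u\|_K\|v\|_K$. For a nonempty subsample $S$ of $D$, set

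$$
L_{K,S}=\frac1{|S|}\sum_{(x,y)\in S}K_x\otimes K_x,\qquad A_S=L_{K,S}+\lambda I,\qquad A=L_K+\lambda I.
$$

The reproducing property gives $L_K=E[K_x\otimes K_x]$ on $\mathcal H_K$, and hence

$$
E\|A^{-1/2}K_x\|_K^2=\operatorname{Tr}(A^{-1}L_K)=\mathcal N(\lambda).\tag{4.1}
$$

It also gives

$$
\langle L_Kg,f\rangle_K=\langle g,f\rangle_\rho,\qquad g\in L^2_{\rho_X},\ f\in\mathcal H_K.\tag{4.2}
$$

We measure errors in the Hilbert norm

$$
\|f\|_A^2:=\langle Af,f\rangle_K=\|f\|_\rho^2+\lambda\|f\|_K^2.
$$

### 4.1. Operator comparison

Define

$$
Q_S=\min\{q\ge1:\ A\preceq qA_S\}.
$$

This number depends only on the inputs in $S$. Since $A\preceq(\kappa^2+\lambda)I$ and $\lambda I\preceq A_S$, we always have

$$
Q_S\le1+\kappa^2/\lambda.\tag{4.3}
$$

**Lemma 4.1.** *For every $\lambda>0$,*

$$
E[Q_S]\le2+\frac{\kappa^2\mathcal N(\lambda)}{\lambda|S|}.
$$

**Proof.** Put $\Delta=A-A_S=L_K-L_{K,S}$. Expanding a square gives

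$$
0\preceq(A-\Delta)A^{-1}(A-\Delta)=2A_S-A+\Delta A^{-1}\Delta.
$$

Moreover, $\Delta A^{-1}\Delta\preceq\|A^{-1/2}\Delta\|_{HS}^2I$ and $I\preceq\lambda^{-1}A_S$. Thus

$$
Q_S\le2+\lambda^{-1}\|A^{-1/2}\Delta\|_{HS}^2.
$$

The operator $A^{-1/2}L_{K,S}$ is the average of $|S|$ independent copies of $(A^{-1/2}K_x)\otimes K_x$, whose mean is $A^{-1/2}L_K$. Variances of independent vectors in a Hilbert space add, so (4.1) yields

$$
E\|A^{-1/2}\Delta\|_{HS}^2\le\frac1{|S|}E\big[\|A^{-1/2}K_x\|_K^2\|K_x\|_K^2\big]\le\frac{\kappa^2\mathcal N(\lambda)}{|S|}.\tag{4.4}
$$

The lemma follows. □

The next proposition turns this first moment into a fourth moment, even when one input is held fixed.

**Proposition 4.2.** *Let Assumption 3 hold, let $0<\lambda\le1$, and let $|S|\ge\lambda^{-1-\beta}$. For each input $x_i$ of $S$, almost surely*

$$
E[Q_S^4\mid x_i]\le C_1:=\big(\max\{1+4\kappa^2,\ 18+81\kappa^2C_0\}\big)^4.
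$$

**Proof.** Write $n=|S|$. If $n\le4$, then $1/\lambda\le4$ and (4.3) suffices.

Otherwise let $s=\lfloor n/5\rfloor$, so that $4s<n\le9s$. Fix four disjoint subsamples $S_1,\dots,S_4$ of $S$, each of size $s$ and omitting the index $i$. Discarding positive summands gives $sL_{K,S_k}\preceq nL_{K,S}$. Hence $A_{S_k}\preceq9A_S$, and $Q_S\le9Q_{S_k}$ for each $k$. Multiplying these four inequalities gives

$$
Q_S^4\le\prod_{k=1}^4(9Q_{S_k}).
$$

The four factors and $x_i$ are mutually independent. By Lemma 4.1, each factor has mean at most

$$
9\big(2+\kappa^2C_0\lambda^{-1-\beta}/s\big)\le18+81\kappa^2C_0.
$$

Taking the conditional expectation proves the claim. □

### 4.2. Error decomposition

We first record what is needed from Assumption 1. Let $(\mu_k,\varphi_k)$ be orthonormal eigenpairs of $L_K$ on $L^2_{\rho_X}$, listing all its positive eigenvalues. Put $h_k=\langle h_\rho,\varphi_k\rangle_\rho$. By (4.2), the functions $\psi_k=\mu_k^{-1/2}L_K\varphi_k$ are orthonormal eigenvectors of $L_K$ in $\mathcal H_K$, with eigenvalues $\mu_k$. Assumption 1 reads

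$$
f_\rho=\sum_k\mu_k^{r-1/2}h_k\psi_k.\tag{4.5}
$$

We have $\mu_k\le\kappa^2$, and $\mu_k^{2r-1}\lambda^{2-2r}\le\mu_k+\lambda$ because $\frac12\le r\le1$. Therefore

$$
\|f_\rho\|_K\le\kappa^{2r-1}\|h_\rho\|_\rho,\qquad\lambda\|A^{-1/2}f_\rho\|_K\le\lambda^r\|h_\rho\|_\rho.\tag{4.6}
$$

Abbreviate $A_j=A_{D_j}$ and $Q_j=Q_{D_j}$, and put

$$
\xi_j=\frac1{|D_j|}\sum_{(x,y)\in D_j}(y-f_\rho(x))K_x,\qquad\eta_j=\|A^{-1/2}\xi_j\|_K.
$$

We split the local error into the noise term $w_j$ of the single-penalty estimator and a remainder $b_j$:

$$
f_{D_j,\lambda_1,\lambda_2}-f_\rho=w_j+b_j,\qquad w_j:=A_j^{-1}\xi_j.\tag{4.7}
$$

**Proposition 4.3.** *Let Assumptions 1 and 4 hold, and let $0\le c_J\lambda_2\le\lambda^{r+1/2}$. With $B=(1+\kappa^{2r-1})\|h_\rho\|_\rho$, almost surely*

$$
\|w_j\|_A\le Q_j\eta_j,\qquad\|b_j\|_A\le Q_j^2\lambda^r\big(B+\lambda^{-1/2}\eta_j\big).
$$

**Proof.** Suppose that $P\succeq0$ and $(A_j+P)u=g$. Then

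$$
\|u\|_A^2\le Q_j\langle(A_j+P)u,u\rangle_K=Q_j\langle g,u\rangle_K\le Q_j\|A^{-1/2}g\|_K\|u\|_A,
$$

and consequently

$$
\|u\|_A\le Q_j\|A^{-1/2}g\|_K.\tag{4.8}
$$

Taking $P=0$ and $g=\xi_j$ proves the first bound. In particular, $\|w_j\|_K\le\lambda^{-1/2}Q_j\eta_j$.

Now take $P=\lambda_2J_j^TJ_j$, for which $\|A^{-1/2}P\|\le\lambda^{-1/2}c_J\lambda_2\le\lambda^r$. The normal equation of (1.1) is

$$
(A_j+P)f_{D_j,\lambda_1,\lambda_2}=L_{K,D_j}f_\rho+\xi_j.
$$

Subtracting $(A_j+P)(f_\rho+w_j)$ from both sides leaves

$$
(A_j+P)b_j=-\lambda f_\rho-P(f_\rho+w_j).
$$

By (4.8) and (4.6),

$$
\|b_j\|_A\le Q_j\lambda^r\big(\|h_\rho\|_\rho+\|f_\rho\|_K+\|w_j\|_K\big)\le Q_j\lambda^r\big(B+\lambda^{-1/2}Q_j\eta_j\big).
$$

Since $Q_j\ge1$, the second bound follows. □

## 5. Proof of main results

**Proof of Theorem 2.2.** Write $n_j=|D_j|$ and $p_j=n_j/|D|$. By (2.1), we have $\lambda\le1$, $\lambda^{-\beta}/|D|=\lambda^{2r}$ and $\lambda^{-1-\beta}/n_j\le1$.

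Given all the inputs, $Q_j$ is fixed, and the errors $y_i-f_\rho(x_i)$ are independent and centered with variances at most $\gamma^2$. The cross terms in $\eta_j^2$ therefore have conditional mean zero, and

$$
E[Q_j^4\eta_j^2]\le\frac{\gamma^2}{n_j^2}\sum_{(x_i,y_i)\in D_j}E\big[Q_j^4\|A^{-1/2}K_{x_i}\|_K^2\big]\le\frac{\gamma^2C_0C_1\lambda^{-\beta}}{n_j}.\tag{5.1}
$$

In the last step we conditioned each summand on $x_i$ and used Proposition 4.2, (4.1) and Assumption 3.

Each $w_j$ depends only on $D_j$ and has conditional mean zero given the inputs. Thus $w_1,\dots,w_m$ are independent and centered. Proposition 4.3, (5.1) and $Q_j\ge1$ give

$$
E\Big\|\sum_jp_jw_j\Big\|_A^2=\sum_jp_j^2E\|w_j\|_A^2\le\frac{\gamma^2C_0C_1\lambda^{-\beta}}{|D|}=\gamma^2C_0C_1\lambda^{2r}.\tag{5.2}
$$

The remainders need no independence. By convexity, Propositions 4.2 and 4.3, and (5.1),

$$
E\Big\|\sum_jp_jb_j\Big\|_A^2\le2\lambda^{2r}\sum_jp_j\Big(B^2E[Q_j^4]+\lambda^{-1}E[Q_j^4\eta_j^2]\Big)\le2C_1(B^2+\gamma^2C_0)\lambda^{2r}.\tag{5.3}
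$$

By (4.7), $\overline f_{D,\lambda_1,\lambda_2}-f_\rho=\sum_jp_jw_j+\sum_jp_jb_j$. Its expected squared $A$-norm is therefore at most twice the sum of the bounds (5.2) and (5.3). This is (2.2), with

$$
\hat C=C_1\big(4B^2+6\gamma^2C_0\big).\tag{5.4}
$$

□

**Proof of Theorem 2.1.** Since $r\ge\frac12$ and $\lambda_1\le1$,

$$
c_J\lambda_2=\tfrac12\lambda_1^{2r}\le\lambda_1^{r+1/2}.
$$

The restriction on $m$ gives

$$
|D_j|=\frac{|D|}m\ge|D|^{\frac{1+\beta}{2r+\beta}}=\lambda_1^{-1-\beta}.
$$

Hence (2.1) holds, and Theorem 2.2 yields the assertion. □
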